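# Short Proofs for Partitioning Submodular Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a non-negative submodular function $f$ on an $n$-element set $V$, the submodular system $k$-partition problem asks for a partition of $V$ into $k$ non-empty sets whose $f$-values have the smallest sum. Okumoto, Fukunaga and Nagamochi solved it exactly for $k=3$. They approximated it within $3/2$ for $k=4$, and within $k+1-2\sqrt{k-1}$ for fixed $k\ge5$. We give a short self-contained proof of one theorem that implies all three results, including their complexity bounds: for $3\le k\le n$, the factor $(k-1)/2$ is achieved with $O(kn^3)$ minimum $(s,t)$-partition computations if $k$ is odd, and with $O(n^5)$ if $k$ is even.

## 1 Introduction

Let $V$ be a set of $n$ elements, called *vertices*. A function $f:2^V\to\mathbb R$ is *submodular* when $f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y)$ for all $X,Y\subseteq V$, and $(V,f)$ is then a *submodular system*. We assume that $f$ is non-negative and is accessed through a value oracle.

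A *$k$-partition* $P=[Y_1,\dots,Y_k]$ divides $V$ into $k$ non-empty sets, its *components*. The *submodular system $k$-partition problem* is to minimize the cost $f(P)=\sum_i f(Y_i)$. The minimum $k$-cut problems in graphs and hypergraphs are special cases [7].

Zhao, Nagamochi and Ibaraki [11] obtained the approximation factor $k-1$ by greedy splitting. Okumoto, Fukunaga and Nagamochi [7] extended a hypergraph algorithm of Xiao [8] to an exact algorithm for $k=3$, and improved the factor for every fixed $k\ge4$.

Later work obtained better guarantees with heavier tools. Chekuri and Ene [2] and Ene, Vondrák and Wu [3] rounded a convex relaxation of the version with terminals, which gives the factors $2$ and $2-2/k$, respectively, for fixed $k$. Hirayama, Liu, Makino, Shi and Xu [5] solved the case $k=4$ exactly, and Liu, Shi and Xu [6] the case $k=5$. These exact algorithms rest on case analyses of how a $(k-1)$-partition can intersect a $k$-partition.

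This paper gives a short proof of the results of [7] on submodular systems, namely Theorems 6, 8 and 11 there. We prove the factor $(k-1)/2$ for all $3\le k\le n$ (Theorem 3). It equals $1$ for $k=3$ and $3/2$ for $k=4$. It is also at least as good as the factor of [7] for $k\ge5$, since

$$\bigl(k+1-2\sqrt{k-1}\bigr)-\frac{k-1}{2}=\frac{\bigl(\sqrt{k-1}-2\bigr)^2}{2}\ge0 .$$

Table 1 compares the bounds. Our algorithm runs in polynomial time even when $k$ is part of the input. We do not reprove the sharper factors that [7] derives for hypergraphs, where an exact polynomial-time algorithm is now known for every fixed $k$ [1].

**Table 1:** Approximation factors and numbers of minimum $(s,t)$-partition computations

| | factor in [7] | computations in [7] | factor here | computations here |
|---|---|---|---|---|
| $k=3$ | $1$ | $O(n^3)$ | $1$ | $O(n^3)$ |
| $k=4$ | $3/2$ | $O(n^6)$ | $3/2$ | $O(n^5)$ |
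| $k\ge5$ | $k+1-2\sqrt{k-1}$ | $O(n^{k^2-2k-2})$, $k$ fixed | $(k-1)/2$ | $O(kn^3)$ for odd $k$, $O(n^5)$ for even $k$ |

The proof works with the *excess* $\sum_i f(Y_i)-f(\bigcup_iY_i)$ of a family of disjoint sets. This standard quantity is additive under splitting and monotone under deleting vertices, and facts of this kind also underlie [11]. We use it as follows.

- For $k=3$, we keep the recursion and the uncrossing exchange of [7, 8], so the saving here is modest. The exchange is verified in one line, the case analysis becomes a pigeonhole argument on one side of a cut, and no algorithm for listing cuts in order of cost is needed.
- For $k=4$, the same recursion works. Its one bad configuration is settled by evaluating an excess in two ways. This removes the 3-size cuts and the additional shrinking rule of [7].
- For $k\ge5$, no further structure theorem is needed. A counting argument shows that two components can always be added at a price of at most the optimum. This replaces Theorem 10 and Lemmas 6–10 of [7]. The idea of splitting greedily by 3-way cuts was used for graphs by Zhao, Nagamochi and Ibaraki [10]; see also Xiao, Cai and Yao [9].

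Section 2 fixes notation, and Section 3 proves two basic lemmas. Sections 4, 5 and 6 treat $k=3$, $k=4$ and general $k$, respectively.

## 2 Preliminaries

### 2.1 Notations

We write $\overline X=V\setminus X$ and $X-v=X\setminus\{v\}$. A partition is *2-size* if none of its components is a singleton.

We assume $f(\emptyset)=0$, since lowering $f(\emptyset)$ to zero preserves submodularity and the cost of every partition. For pairwise disjoint, possibly empty sets $Y_1,\dots,Y_m$, define the *excess*

$$c(Y_1,\dots,Y_m)=\sum_{i=1}^m f(Y_i)-f(Y_1\cup\dots\cup Y_m).$$

Put $g(X)=c(X,\overline X)=f(X)+f(\overline X)-f(V)$. The function $g$ is submodular.

A partition $P$ of $V$ has $f(P)=c(P)+f(V)$, so cost and excess have the same minimizers. Since $f(V)\ge0$, an inequality $c(Q)\le\alpha\,c(P)$ with $\alpha\ge1$ implies $f(Q)\le\alpha f(P)$. It therefore suffices to prove approximation factors for the excess. Let $\mathrm{opt}_k$ be the minimum excess of a $k$-partition of $V$.

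For a non-empty set $U\subseteq V$, a *minimum $j$-partition of $U$* refers to the restriction of $f$ to subsets of $U$. *Shrinking* $U$ means treating it as a single vertex. This gives a submodular system $(V_U,f_U)$, whose partitions we identify with the partitions of $V$ that have $U$ inside one component. The identification preserves excess.

Call $U$ *$k$-safe* if it lies inside a component of some minimum $k$-partition. In that case $(V_U,f_U)$ has at least $k$ vertices and the same value of $\mathrm{opt}_k$.

### 2.2 Computing 2-partitions

A *minimum $(s,t)$-partition* is a cheapest 2-partition separating the vertices $s$ and $t$. As in [7], we count computations of such partitions in systems obtained by restriction and shrinking, and we refer to each computation as a *call*. A call is a submodular function minimization, so it takes polynomial time [4]. All other work in our algorithms is also polynomial.

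A minimum 2-partition takes $n-1$ calls: fix $s$ and try every $t$.

For $n\ge4$, a cheapest 2-size 2-partition takes $O(n^2)$ calls, by guessing two vertices on each side (compare [5]). Fix three vertices. Every 2-partition has two of them on the same side. So for each of the three pairs $S$ among them, and each pair $T\subseteq\overline S$, shrink $S$ to $s$ and $T$ to $t$ and make one call. Keep the best result.

## 3 Basic properties of partitions

**Lemma 1.** *Let $Y_1,\dots,Y_m$ be pairwise disjoint sets.*

*(a) Splitting one $Y_i$ into sets $Z_1,\dots,Z_r$ increases the excess by exactly $c(Z_1,\dots,Z_r)$.*

*(b) If $Y_i'\subseteq Y_i$ for all $i$, then $0\le c(Y_1',\dots,Y_m')\le c(Y_1,\dots,Y_m)$.*

*Proof.* Part (a) is immediate from the definition. For (b), let $U=\bigcup_iY_i$. Deleting a vertex $v$ from $Y_i$ changes the excess by

$$\bigl(f(U)-f(U-v)\bigr)-\bigl(f(Y_i)-f(Y_i-v)\bigr),$$

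which is at most zero by submodularity. Repeated deletion gives the upper bound, and continuing until all sets are empty gives the lower bound. $\square$

In particular, merging components never increases the excess, so $\mathrm{opt}_j\le\mathrm{opt}_k$ for $j\le k\le n$.

The exchange in the next proof is the one used in [8] and [7, Theorem 4].

**Lemma 2.** *Let $X$ be either side of a cheapest 2-size 2-partition, and let $P=[Y_1,\dots,Y_k]$ be a minimum $k$-partition with no singleton component. If $X$ is not $k$-safe, then $X$ contains two components of $P$, or $|X\cap Y_i|\le1$ for all $i$.*

*Proof.* Suppose that both conclusions fail. If $X$ contains a component, let it be $Y_1$. Otherwise let $Y_1$ be any component with $|X\cap Y_1|\ge2$. In both cases $|X\cap Y_1|\ge2$, and $Y_i\setminus X\ne\emptyset$ for all $i\ge2$.

The set $X\cap Y_1$ and its complement form a 2-size 2-partition, so $g(X\cap Y_1)\ge g(X)$. Submodularity of $g$ then gives $g(X\cup Y_1)\le g(Y_1)$. By Lemma 1, the $k$-partition $P'=[X\cup Y_1,Y_2\setminus X,\dots,Y_k\setminus X]$ satisfies

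$$c(P')=g(X\cup Y_1)+c(Y_2\setminus X,\dots,Y_k\setminus X)\le g(Y_1)+c(Y_2,\dots,Y_k)=c(P).$$

Hence $X$ is $k$-safe, a contradiction. $\square$

## 4 Exact algorithm for the 3-partition problem

**Lemma 3.** *Let $n\ge7$, and let $[X,\overline X]$ be a cheapest 2-size 2-partition. Then $X$ or $\overline X$ is 3-safe, or some minimum 3-partition has a singleton component.*

*Proof.* Let $P$ be a minimum 3-partition, and suppose that it is 2-size. The larger side, say $X$, has at least four vertices, so two of them lie in one component of $P$. By Lemma 2, $X$ is 3-safe or contains two components of $P$. In the latter case $\overline X$ lies inside the third component, so it is 3-safe. $\square$

**Algorithm THREE$(V,f)$**

**Input:** A submodular system with $n\ge3$.

**Output:** A 3-partition.

**Step 1:** If $n\le6$, return an optimum found by exhaustive search.

**Step 2:** For each $v\in V$, form a candidate from $\{v\}$ and a minimum 2-partition of $V-v$.

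**Step 3:** Find a cheapest 2-size 2-partition $[X,\overline X]$. For each $U\in\{X,\overline X\}$, add the candidate THREE$(V_U,f_U)$.

**Step 4:** Return the cheapest candidate.

**Theorem 1.** *Algorithm THREE finds a minimum 3-partition with $O(n^3)$ calls.*

*Proof.* The two systems in Step 3 have sizes $n_1,n_2$ with $3\le n_i<n$ and $(n_1-2)+(n_2-2)=n-2$. Thus the recursion tree has at most $n-2$ leaves and fewer than $2n$ nodes. Each node makes $O(n^2)$ calls.

Correctness follows by induction on $n$. If some minimum 3-partition has a singleton component, Step 2 finds an optimum. Otherwise one side is 3-safe by Lemma 3, and Step 3 finds an optimum. $\square$

## 5 Approximation algorithm for the 4-partition problem

For four components, the same cut yields either a safe set or a good solution of an easily computed form.

**Lemma 4.** *Let $n\ge9$, and let $[X,\overline X]$ be a cheapest 2-size 2-partition, neither side of which is 4-safe. Then some 4-partition of excess at most $\frac32\mathrm{opt}_4$ has a singleton component, or consists of a 2-partition of $X$ and a 2-partition of $\overline X$.*

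*Proof.* Let $P=[Y_1,Y_2,Y_3,Y_4]$ be a minimum 4-partition. We may assume that it is 2-size, since otherwise $P$ itself qualifies. Name the sides so that $|\overline X|\ge5$. Two vertices of $\overline X$ then lie in one component, so by Lemma 2, $\overline X$ contains two components, say $Y_3$ and $Y_4$. Hence $X\subseteq U:=Y_1\cup Y_2$.

Now apply Lemma 2 to $X$. Either $X=U$, in which case $P$ qualifies, or $X=\{u,v\}$ with $u\in Y_1$ and $v\in Y_2$. In the latter case put

$$\delta_1=c(\{u\},Y_1-u),\qquad \delta_2=c(\{v\},Y_2-v).$$

We can divide $U$ into $\{u\},\{v\},Y_1-u,Y_2-v$ by splitting it first into $Y_1,Y_2$, or first into $X,U\setminus X$. Lemma 1 therefore gives

$$\begin{aligned}
c(Y_1,Y_2)+\delta_1+\delta_2&=c(X,U\setminus X)+c(\{u\},\{v\})+c(Y_1-u,Y_2-v)\\
&\le g(X)+2c(Y_1,Y_2).
\end{aligned}$$

Since $[U,\overline U]$ is 2-size, we have $g(X)\le g(U)$, and so

$$\delta_1+\delta_2\le g(U)+c(Y_1,Y_2)=c(Y_1,Y_2,\overline U)\le\mathrm{opt}_4 .$$

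By symmetry, assume $\delta_1\le\frac12\mathrm{opt}_4$. The 4-partition $[\{u\},Y_1-u,Y_2,\overline U]$ then has excess $c(Y_1,Y_2,\overline U)+\delta_1\le\frac32\mathrm{opt}_4$. $\square$

**Algorithm FOUR$(V,f)$**

**Input:** A submodular system with $n\ge4$.

**Output:** A 4-partition.

**Step 1:** If $n\le8$, return an optimum found by exhaustive search.

**Step 2:** For each $v\in V$, form a candidate from $\{v\}$ and a minimum 3-partition of $V-v$, computed by THREE.

**Step 3:** Find a cheapest 2-size 2-partition $[X,\overline X]$. Form a candidate from minimum 2-partitions of $X$ and of $\overline X$.

**Step 4:** For each $U\in\{X,\overline X\}$ with $|V_U|\ge4$, add the candidate FOUR$(V_U,f_U)$.

**Step 5:** Return the cheapest candidate.

**Theorem 2.** *Algorithm FOUR finds a 4-partition of excess at most $\frac32\mathrm{opt}_4$ with $O(n^5)$ calls.*

*Proof.* Use induction on $n$. If one side is 4-safe, Step 4 supplies a candidate within the bound. Otherwise Step 2 or Step 3 does so by Lemma 4. As in Theorem 1, the recursion tree has fewer than $2n$ nodes, and each now makes $O(n^4)$ calls. $\square$

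## 6 Approximation algorithm for the $k$-partition problem

A *double split* of a partition divides one component into three non-empty sets, or divides each of two components into two non-empty sets. Either way, the number of components grows by two.

**Lemma 5.** *Let $3\le k\le n$. Every partition $Q$ of $V$ with at most $k-2$ components has a double split that increases its excess by at most $\mathrm{opt}_k$.*

*Proof.* Let $P=[Y_1,\dots,Y_k]$ be a minimum $k$-partition. Suppose first that a component $Z$ of $Q$ meets at least three of the $Y_i$. Group the non-empty sets $Z\cap Y_i$ into three sets. By Lemma 1, splitting $Z$ in this way adds at most $c(Z\cap Y_1,\dots,Z\cap Y_k)\le c(P)$.

Otherwise every component of $Q$ meets at most two of the $Y_i$. Scan the components of $Q$, marking at each step the still unmarked sets $Y_i$ that the current component meets. All $k$ sets are marked within $k-2$ steps, so at least two steps mark two sets each. After renumbering, $Q$ therefore has a component $Z$ meeting exactly $Y_1,Y_2$ and a component $Z'$ meeting exactly $Y_3,Y_4$. By Lemma 1, splitting both along $P$ adds at most

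$$c(Y_1,Y_2)+c(Y_3,Y_4)=c(P)-c(Y_1\cup Y_2,\,Y_3\cup Y_4,\,Y_5,\dots,Y_k)\le c(P).\qquad\square$$

**Algorithm PARTITION$(k,V,f)$**

**Input:** A submodular system and an integer $k$ with $3\le k\le n$.

**Output:** A $k$-partition.

**Step 1:** Let $Q$ be THREE$(V,f)$ if $k$ is odd, and FOUR$(V,f)$ if $k$ is even.

**Step 2:** While $Q$ has fewer than $k$ components, apply a double split that increases $c(Q)$ the least.

**Step 3:** Return $Q$.

**Theorem 3.** *For a non-negative submodular function $f$ and $3\le k\le n$, Algorithm PARTITION returns a $k$-partition whose cost is at most $(k-1)/2$ times the minimum. It makes $O(kn^3)$ calls if $k$ is odd, and $O(n^5)$ calls if $k$ is even.*

*Proof.* Step 1 produces $j\in\{3,4\}$ components, where $k-j$ is even and non-negative. By Theorems 1 and 2, their excess is at most $\frac{j-1}{2}\mathrm{opt}_j\le\frac{j-1}{2}\mathrm{opt}_k$. Step 2 has $(k-j)/2$ rounds, each of which adds at most $\mathrm{opt}_k$ by Lemma 5. The output thus has excess at most $\frac{k-1}{2}\mathrm{opt}_k$. By Section 2.1, the same factor holds for the cost.

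By Lemma 1(a), a best double split can be read off from minimum 2- and 3-partitions of the components of $Q$, for those components large enough to have them. By Theorem 1, a round takes $O(\sum_{Z\in Q}|Z|^3)=O(n^3)$ calls. Adding the calls of Step 1 gives the stated bounds. $\square$

## 7 Concluding remarks

We have derived the exact algorithm and the approximation guarantees of [7] for submodular systems from one kind of cut, one exchange, and the two rules of Lemma 1. Non-negativity served only to pass between cost and excess. Theorem 1 therefore holds for every real-valued submodular function, after subtracting the constant $f(\emptyset)$.

For fixed $k\ge5$, the convex programming method of [3] gives a better factor than $(k-1)/2$. It would be interesting to match it by an argument as elementary as the one here. To our knowledge, exact polynomial-time solvability remains open for every fixed $k\ge6$.
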